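\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithmic,algorithm,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{definition}{Definition}

\def\x{{\bf x}}
\def\z{{\bf z}}
\def\vv{{\bf v}}
\def\bb{{\bf b}}
\def\cc{{\bf c}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\poly}{poly}

\begin{document}
\title{Summary Based Recovery of Distinguishable Signals with Limited Adaptivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many rounds of measurement are needed to recover every $k$-sparse vector of length $N=2^n$ from summaries (sums over subcubes), when the vector is distinguishable, that is, when its nonzero entries have distinct subset sums. We give an $r$-round algorithm that uses $n^{(\log k)/r}\poly(k,n)$ summaries. For $\log^2k\le n\le\poly(k)$ we prove that the exponent is optimal up to a factor $O(\log\log k)$, even for randomized decoders with unlimited computation. In particular, when $n$ and $k$ are polynomially related, recovery from $\poly(k\log N)$ summaries requires $\Omega(\log k/\log\log k)$ rounds, and $O(\log k)$ rounds suffice. If the nonzero entries are linearly independent over the rationals, $O(\log\log k)$ rounds suffice. Distinguishable signals thus need exponentially more rounds than the generic signals that they are often used to model.
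\end{abstract}

\section{Introduction}
\label{sec:intro}

Fast decoders in compressed sensing often assume that the nonzero entries of the signal satisfy no accidental relations \cite{sudocode,JS,KYAH}. A zero measurement then certifies that a set of coordinates misses the support, and two equal measurements certify that two sets meet the support in the same place. Khajehnejad, Yoo, Anandkumar and Hassibi \cite{KYAH} call such signals \emph{distinguishable}. They label the $N=2^n$ coordinates by binary sequences and measure \emph{summaries}, which are sums over all labels that show a given pattern in given positions. Their guarantee for all $k$-sparse distinguishable signals uses about $2k\binom{n}{\log k}$ summaries, which is quasi-polynomial. Their polynomial bounds hold for random supports.

This leaves the worst case open. One round of polynomially many summaries cannot recover every distinguishable signal, while $n$ rounds can, by uncovering the labels one bit at a time. How many rounds are really needed? And is distinguishability as useful for this purpose as truly generic values would be?

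We answer the first question up to a factor $\log\log k$, and the second in the negative. Let $M_r(n,k)$ be the least number of summaries with which $k$-sparse distinguishable signals can be recovered in $r$ rounds. For each $\alpha\ge1$ there is a $c>0$ such that, for all large $k$, all $\log^2k\le n\le k^\alpha$ and all $r\ge 1$,
\begin{equation}
\label{eq:main}
\frac1k\; n^{\frac{c\log k}{r\log\log k}}\ \le\ M_r(n,k)\ \le\ \poly(k,n)\; n^{\frac{\log k}{r}} .
\end{equation}
So $r$ rounds replace the one-round cost by its $r$th root, and cannot do much better. For $n=k^{\Theta(1)}$, a polynomial budget takes $(\log k)^{1-o(1)}$ rounds, against $O(\log\log k)$ rounds for signals with rationally independent entries. The main step is the lower bound. To hide part of a signal from low order summaries one needs cancellation, and distinguishability forbids every cancellation among subset sums. We reconcile the two by constructing small sets of labels on which a low degree polynomial with values in $\{0,\pm1\}$ is forced to vanish, although a real valued one need not (Lemma~\ref{lem:anchor}).

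Several earlier results are close to ours. The quasi-polynomial cost of one round has a classical analogue in sparse interpolation \cite{RB}, and uniqueness of sparse distributions from marginals of order $\log k$ is studied in \cite{Kahle}. Adaptive recovery from $O(kn)$ measurements in about $n$ rounds is due to Chakrabarty and Huang \cite{CH} for nonnegative signals and to Wendler et al.\ \cite{Wendler} for generic ones. Kang et al.\ \cite{Kang} give nonadaptive algorithms for random supports. Erginbas et al.\ \cite{EKPR} assume that no subset of the nonzero entries sums to zero, and use $O(kD^2\log n)$ measurements in $O(D^2\log n)$ rounds when all labels in the support have weight at most $D$. Their lower bound concerns measurements, and we know of no earlier superconstant lower bound on rounds for distinguishable signals. Merging blocks of bits by exhaustive search gives an elementary $r$-round scheme with about $k^{n^{1/r}}$ summaries. Our algorithm replaces the exponent $n^{1/r}$ by its logarithm. Adaptivity with unrestricted linear measurements is a different problem, treated in \cite{IPW}. Among the tools below, nested hidden sets are a standard source of round lower bounds \cite{KUW}, the control of Hamming distance by sampled bits comes from \cite{IM}, and the collision-free hashing step is as in \cite{FKS}.

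\section{Multi-Round Measurement Structures}
\label{sec:measurements}

A signal is a real vector $\x=(x_\bb)$ indexed by labels $\bb\in\{0,1\}^n$, and $\bb(S)$ is the subsequence of $\bb$ in the positions $S$. Throughout, $n,k\ge2$, $\log$ is the binary logarithm, and
\[
d=\lfloor\log k\rfloor+1 .
\]

\begin{definition}
A summary of order $|S|$ is a pair $(S,\cc)$ with $S\subseteq\{1,\dots,n\}$ and $\cc\in\{0,1\}^S$. A label $\bb$ conforms to it if $\bb(S)=\cc$, and its value is
\[
\x(S,\cc)=\sum_{\bb:\ \bb(S)=\cc}x_\bb .
\]
An $r$-round scheme submits $r$ lists of summaries and receives their exact values. Each list may depend on the values received for the earlier lists and on private randomness.
\end{definition}

Summaries of any order are allowed, and each counts as one measurement. A summary codebook in the sense of \cite{KYAH} is a special one-round scheme.

\begin{definition}
Consider the relations $\sum_{\bb\in\supp\x}f(\bb)x_\bb=0$ with $f\ne0$. The signal $\x$ is
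\begin{enumerate}
\item cancellation-free, if there is no such relation with all $f(\bb)\in\{0,1\}$;
\item distinguishable, if there is none with all $f(\bb)\in\{0,\pm1\}$;
\item rationally independent, if there is none with all $f(\bb)\in\mathbb{Q}$.
\end{enumerate}
We write $M_r(n,k)$ for the least $M$ such that some $r$-round scheme with at most $M$ measurements recovers each $k$-sparse distinguishable signal with probability at least $2/3$.
\end{definition}

For example, the entries $(1,2,3)$ satisfy only the first condition, $(1,2,4)$ satisfy the first two, and $(1,\sqrt2,\sqrt3)$ satisfy all three. On a given support, almost every signal satisfies all three. Rounds are a natural resource in the following two settings.

\noindent\textbf{\emph{Market Basket Analysis.}} In the application proposed in \cite{KYAH}, a label is a bundle of features and $x_\bb$ is its profit, which may be a loss. A round is one batch of aggregate statistics requested from the owner of the data. The relevant bundles may be strongly correlated, so a guarantee for random supports need not apply.

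\noindent\textbf{\emph{Sparse M\"obius Transforms.}} The value of the polynomial $\sum_\bb x_\bb\prod_{i:b_i=1}y_i$ at $y\in\{0,1\}^n$ is $\x(S,{\bf 0})$, where $S$ is the set of zeros of $y$. The assumption of \cite{EKPR} is that $\x$ is cancellation-free. Our lower bound therefore also applies to learning sparse polynomials from evaluations under that assumption.

\section{Proposed Recovery Algorithms}
\label{sec:algorithms}

We describe two algorithms. The first gives the upper bound in (\ref{eq:main}) and needs only that the signal be cancellation-free. The second needs rational independence and is included for comparison.

\subsection{Sampled Block Merging}

For a set $U$ of positions, let $\x_U$ be the vector with entries $\x(U,\cc)$, $\cc\in\{0,1\}^U$. If $\x$ is cancellation-free, then
\begin{equation}
\label{eq:proj}
\supp\x_U=\{\bb(U):\bb\in\supp\x\}.
\end{equation}
Sampled block merging (SBM) finds $\x_U$ for random sets $U$ that grow by a factor $q$ in each round. Labels that agree on one random block are close on every other block of the same size. Once the pattern on one block is fixed, the remaining problem therefore lies in a small Hamming ball with a known center. Such problems are handled by the next lemma, which is of a type familiar from zero testing of sparse polynomials \cite{BM}.

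\begin{lem}
\label{lem:hit}
Let $\vv\neq0$ have at most $K$ nonzero entries, all at labels of Hamming weight at most $\rho$. Let $S$ contain each position independently with probability $\theta\le1/2$. Then
\[
\Prob\big(\vv(S,{\bf 0})\ne0\big)\ \ge\ \theta^{\lfloor\log K\rfloor}(1-\theta)^\rho .
\]
\begin{proof}
We use induction on the length of the labels, length zero being trivial. Split $\vv$ into $\vv_0,\vv_1$ according to the last bit. Let $y_i=\vv_i(S',{\bf 0})$, where $S'$ is $S$ without the last position. The measured value is $y_0$ if the last position is in $S$, and $y_0+y_1$ otherwise.

If $\vv_1=0$, apply the hypothesis to $\vv_0$. If $\vv_0=0$, apply it to $\vv_1$ with $\rho-1$, at the cost of a factor $1-\theta$. Otherwise some $\vv_i\neq 0$ has at most $K/2$ nonzero entries. When $y_i\ne0$, the numbers $y_0$ and $y_0+y_1$ are not both zero, so the measured value is nonzero with conditional probability at least $\theta$. Now apply the hypothesis to $\vv_i$.
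\end{proof}
\end{lem}

Let $1\le r\le\log n$ and $q=\lceil n^{1/r}\rceil$. Pad the labels with zeros to length $\bar n=q^r\le n^2$, and permute the positions uniformly at random. A summary of the padded signal is either zero or a summary of $\x$. Cut the positions into consecutive \emph{blocks of level $j$}, each of length $q^j$. A \emph{window of level $j$} is a union of one or two blocks of level $j$. Put
\[
\tau=\lceil\log(6rk^2\bar n^2)\rceil,\qquad
L=2k\left\lceil q^d\,16^\tau\ln(12rk^2\bar n^3)\right\rceil .
\]
Round $j$, shown in Alg.~\ref{alg:sbm}, determines $\x_U$ for all windows $U$ of level $j$. After round $r$ the signal is known.

\begin{algorithm}[t]
\caption{SBM, round $j$ (all windows $U$ of level $j$ in parallel)}
\label{alg:sbm}
\begin{algorithmic}[1]
\STATE If $j=1$, let $R=\emptyset$ and use the single center $\cc={\bf 0}\in\{0,1\}^U$.
\STATE If $j>1$, let $R$ be the first block of level $j-1$ in $U$. Form one center $\cc\in\{0,1\}^U$ for each choice of $\cc(R)\in\supp\x_R$. On every other block $B\subseteq U$ of level $j-1$, let $\cc(B)$ be the lexicographically first pattern with $\cc(R\cup B)\in\supp\x_{R\cup B}$.
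\STATE Let $R=U_0\subset U_1\subset\dots\subset U$ add one position at a time. For each center, draw $L$ independent sets $S$, each containing $R$ and containing each position of $U\setminus R$ independently with probability $1/q$. Measure $(S\cap U_i,\cc(S\cap U_i))$ for all these $S$ and all $i\ge 1$.
\STATE For each center, start with the list $\{\cc(R)\}$ and perform step 5 for $i=1,2,\dots$
\STATE Take as candidates the one-bit extensions to $U_i$ of the listed patterns. Solve the $L$ equations with index $i$ for the entries of $\x_{U_i}$ at the candidates. Abort if the solution is not unique. Otherwise, the candidates with nonzero entries form the new list.
\end{algorithmic}
\end{algorithm}

\begin{thm}[Strong Recovery for SBM]
\label{thm:sbm}
Let $1\le r\le\log n$. On a $k$-sparse cancellation-free signal, SBM either returns the signal or aborts, and it aborts with probability at most $1/3$. If $nk$ independent copies are run in parallel, then with probability at least $1-(2/3)^{nk}$ every such signal is recovered by some copy. The total number of summaries is at most $n^{(\log k)/r}\poly(k,n)$.
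\begin{proof}
By (\ref{eq:proj}) and induction, the candidates in step 5 include all patterns of $\supp\x_{U_i}$ that extend $\cc(R)$, and there are at most $2k$ candidates. The true entries solve the system, so a unique solution is correct. Moreover, until an abort, the centers and candidates depend only on the permutation and on $\supp\x$.

Call the permutation good if any two labels of $\supp\x$ that agree on some block differ in at most $\tau$ positions of each other block of the same level. Fix two labels and two distinct blocks $B,B'$ of the same level. Given that the labels differ in $h$ positions of $B\cup B'$, all of these lie in $B'$ with probability at most $2^{-h}$. Hence the permutation fails to be good with probability at most $rk^2\bar n^2\,2^{-\tau}\le1/6$.

Fix a good permutation. We claim that every candidate is within distance $2q\tau$ of $\cc(U_i)$. For $j=1$ this holds because $|U|\le2q$. For $j>1$, let $\bb\in\supp\x$ satisfy $\bb(R)=\cc(R)$. On each of the at most $2q-1$ other blocks $B$, we have $\cc(B)=\bb'(B)$ for some $\bb'\in\supp\x$ that agrees with $\bb$ on $R$. Thus $\bb(U)$ is within $(2q-1)\tau$ of $\cc$. Extending a listed pattern adds at most one to the distance, which proves the claim.

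The rows of each linear system are independent. Suppose the rows seen so far have a kernel vector $\vv\ne0$. Apply Lemma~\ref{lem:hit} to $\vv$, after translating the labels by $\cc$ and deleting the positions in $R$. Since $\lfloor\log 2k\rfloor=d$, the next row increases the rank with probability at least
\[
q^{-d}(1-1/q)^{2q\tau}\ \ge\ q^{-d}\,16^{-\tau}.
\]
Divide the $L$ rows into $2k$ equal groups. While the column rank is not full, a group fails to increase it with probability at most $1/(12rk^2\bar n^3)$. There are at most $rk\bar n^3$ systems, so all have full column rank with probability at least $5/6$. This proves the first statement.

Whether a copy aborts depends on $\x$ only through its support, and there are at most $2^{nk}$ supports. A union bound gives the second statement. Finally, a copy takes at most $rk\bar n^3L$ measurements, where $16^\tau=\poly(k,n)$ and $q^d\le2kn\cdot n^{(\log k)/r}$.
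\end{proof}
\end{thm}

Decoding consists of Gaussian elimination on systems with at most $2k$ unknowns. It therefore also takes $n^{(\log k)/r}\poly(k,n)$ arithmetic operations.

\subsection{Basis Multiplication}

The value of the summary $(S,{\bf 1})$ is the inner product of $\x$ with the monomial $\prod_{i\in S}b_i$. For a rationally independent signal, the measured values reveal the linear dependencies among monomials on the support. One can then work with a basis, as in the Buchberger--M\"oller algorithm \cite{MB}.

\begin{thm}[Strong Recovery for Rationally Independent Signals]
\label{thm:generic}
Let $h\ge2$ be an integer. Every $k$-sparse rationally independent signal can be recovered in $1+\lceil\log d/\log h\rceil$ rounds, with $n+1$ summaries in the first round and at most $k^h$ in each later round.
\begin{proof}
A rational combination of monomials vanishes on $\supp\x$ if and only if the same combination of their measured values is zero. In round 1, measure the monomials of degree at most one. After round $j$, select a maximal family $\mathcal M_j$ of the monomials just measured whose values are rationally independent. Then $|\mathcal M_j|\le k$. In round $j+1$, measure all products of $h$ members of $\mathcal M_j$, with repetitions allowed and $b_i^2=b_i$.

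By induction, every monomial of degree at most $h^{j-1}$ agrees on $\supp\x$ with a known rational combination of $\mathcal M_j$. For the inductive step, split the monomial into $h$ factors of degree at most $h^{j-2}$, substitute, and expand. After the last round, all summaries of order at most $d$ are therefore known.

These determine $\x$. The difference of two distinct $k$-sparse signals has fewer than $2^{d+1}$ nonzero entries. Repeatedly fixing a nonconstant bit to a minority value isolates one of these entries by a summary of order at most $d$.
\end{proof}
\end{thm}

This decoder has to find rational relations among real numbers, and we make no claim about its running time.

\section{Converse for Distinguishable Signals}
\label{sec:converse}

The lower bound is stated in terms of the following quantity, which is estimated in Section~\ref{sec:bounds}. Polynomials are real polynomials in the bits of a label. A function is \emph{ternary} on a set if its values there lie in $\{0,\pm1\}$.

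\begin{definition}
\label{def:anchor}
Fix an integer $w\ge1$. For sets of labels $H\subseteq Z$, we say that $H$ anchors $Z$ if every polynomial of degree at most $w$ that is ternary on $Z$ and zero on $H$ is zero on $Z$. We define $f_A(n,w)$ to be the least $W$ such that, for every $1\le n'\le n$, there is a nonempty $H\subseteq\{0,1\}^{n'}$ with the following property: every label $\bb\in\{0,1\}^{n'}$ lies in a set $Z(\bb)$ of size at most $W$ that is anchored by $H$.
\end{definition}

The set $H$ may not depend on $\bb$. A union of sets anchored by $H$ is again anchored by $H$.

Anchors produce distinguishable signals as follows. Fix once and for all real numbers $\gamma_{j,i}$ ($j\ge0$, $i\ge1$) that are linearly independent over $\mathbb{Q}$. Given sets of labels $Z_0,Z_1,\dots$, let $K_0$ be the space of all rational vectors supported in $Z_0$. For $j\ge1$, let $K_j$ be the space of rational vectors supported in $Z_j$ that are orthogonal to all polynomials of degree at most $w$. Choose a basis $(\vv_{j,i})_i$ of $K_j$ by a fixed rule, and put
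\begin{equation}
\label{eq:z}
\z_j=\sum_i\gamma_{j,i}\vv_{j,i}.
\end{equation}

\begin{lem}
\label{lem:dist}
Suppose that for $1\le j\le t$, the set $Z_j$ is anchored by some $H_j\subseteq Z_{j-1}$. Then $\z_0+\dots+\z_t$ is distinguishable, and its support is exactly $Z_0\cup\dots\cup Z_t$.
\begin{proof}
Let $f$ be a ternary function on the union that is orthogonal to $\z_0+\dots+\z_t$. The numbers $\langle f,\vv_{j,i}\rangle$ are rational, so all of them vanish, and $f$ is orthogonal to each $K_j$. For $j=0$ this says that $f=0$ on $Z_0$. For $j\ge1$ it says that $f$ agrees on $Z_j$ with a polynomial of degree at most $w$. If $f=0$ on $Z_{j-1}$, this polynomial is zero on $H_j$ and ternary on $Z_j$, so $f=0$ on $Z_j$. By induction $f=0$. Applied to indicators of single labels, this shows that no entry on the union is zero. Applied to general $f$, it gives distinguishability.
\end{proof}
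\end{lem}

A subcube is the set of labels that conform to some summary, and its remaining positions are called free. We say that $(S,\cc)$ \emph{probes} a subcube $C$ if some label of $C$ conforms to it and $S$ contains more than $w$ free positions of $C$.

\begin{lem}
\label{lem:probe}
Let $C'$ be a uniformly random subcube of dimension $n_1\geq 1$ in a subcube $C$ of dimension $n_0$. A fixed summary probes $C'$ with probability at most $(2n_1/n_0)^{w+1}$.
\begin{proof}
Let $\theta=n_1/n_0$, let $S_0$ be the set of free positions of $C$ that the summary fixes, and let $T$ be the set of free positions of $C'$. Put $s=|S_0|$ and $X=|S_0\cap T|$. Given $T$, some label of $C'$ conforms with probability at most $2^{X-s}$. Since $\Prob(J\subseteq T)\le\theta^{|J|}$,
\[
\E\,(1+1/\theta)^X=\sum_{J\subseteq S_0}\theta^{-|J|}\,\Prob(J\subseteq T)\le2^s .
\]
As $2\theta/(1+\theta)\le\min(1,2\theta)$, we have $2^X\le(2\theta)^{w+1}(1+1/\theta)^X$ whenever $X>w$. Hence $\E\big[2^{X-s}{\bf 1}\{X>w\}\big]\le(2\theta)^{w+1}$.
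\end{proof}
\end{lem}

\begin{thm}[Converse for $r$ Rounds]
\label{thm:converse}
Let $r,w\ge1$ and $q\ge2$ be integers with $dq^r\le n$ and $r\,f_A(dq^r,w)^2\le k$. Then
\[
M_r(n,k)\ \ge\ \tfrac13\,(q/2)^{w+1}.
\]
The same bound holds if only the support has to be recovered.
\begin{proof}
We first construct a random pair of signals. Let $W=f_A(dq^r,w)$, and fix a subcube $C_0$ of dimension $dq^r$. For $1\le j\le r$, let $C_j$ be a uniformly random subcube of $C_{j-1}$ of dimension $dq^{r-j}$. Identify $C_j$ with the cube on its free positions, and let $H_j$ and $Z_j(\bb)$, $\bb\in C_j$, be the subsets of $C_j$ given by Definition~\ref{def:anchor}. Restriction to a subcube does not raise degrees, so $H_j$ also anchors $Z_j(\bb)$ in $\{0,1\}^n$. Put
\[
Z_0=H_1,\qquad Z_j=\bigcup_{\bb\in H_{j+1}}Z_j(\bb)\quad(1\le j<r).
\]
These $r$ sets have at most $rW^2\le k$ labels in all. Since $|C_r|=2^d>k$, there is a first label $\bb^*\in C_r$ outside all of them. Put $Z_r=Z_r(\bb^*)$. With $\z_j$ as in (\ref{eq:z}), define
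\[
\x^{(j)}=\z_0+\dots+\z_{j-1}\qquad(1\le j\le r+1).
\]
By Lemma~\ref{lem:dist}, $\x^{(r)}$ and $\x^{(r+1)}$ are distinguishable, and their supports differ at $\bb^*$. Both are $k$-sparse, because $Z_0\subseteq Z_1$ and $|Z_j|\le W^2$. For $1\le j\le r$, the construction has two further properties.
\begin{enumerate}
\item The vector $\x^{(j)}$ is determined by $C_1,\dots,C_j$.
\item A summary that does not probe $C_j$ has the same value on $\x^{(j)}$, $\x^{(r)}$ and $\x^{(r+1)}$. Indeed, its indicator function agrees on $C_j$ with a polynomial of degree at most $w$. The vectors $\z_j,\dots,\z_r$ are supported in $C_j$ and are orthogonal to such polynomials.
\end{enumerate}

Now take a scheme with at most $M$ measurements, and give it $\x^{(r)}$ or $\x^{(r+1)}$ according to a fair coin. By averaging, we can fix its private randomness so that it still succeeds with probability at least $2/3$. Consider a virtual run that stops in round $j$ if some summary of that round probes $C_j$, and otherwise answers round $j$ from $\x^{(j)}$. By the second property, it coincides with the real run on both signals until it stops.

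Let $L_j$ be the number of summaries in round $j$ of the virtual run, with $L_j=0$ if the run has already stopped. Then $\sum_jL_j\le M$. By the first property, the list submitted in round $j$ is determined by $C_1,\dots,C_{j-1}$. Given these, $C_j$ is uniform in $C_{j-1}$. Lemma~\ref{lem:probe} therefore gives
\[
\Prob(\text{the virtual run stops})\le(2/q)^{w+1}\sum_j\E L_j\le(2/q)^{w+1}M .
\]
If the run does not stop, the scheme gives the same output on the two signals, and is wrong about the support of one of them. Thus $\frac23\le\frac12+\frac12(2/q)^{w+1}M$, which is the stated bound.
\end{proof}
\end{thm}

\section{Recovery Bounds}
\label{sec:bounds}

It remains to bound $f_A$. If the word ``ternary'' were dropped from Definition~\ref{def:anchor}, every polynomial of degree at most $w$ that vanishes on $H$ would vanish on the whole cube. This would force $|H|\ge\binom nw$. The next lemma shows that for ternary values the exponent of $n$ does not grow with $w$.

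We use the following theorem of Nisan and Smolensky, proved in \cite{BdW}: \emph{a function $\{0,1\}^t\to\{0,1\}$ that is represented by a real polynomial of degree at most $e$ is computed by a decision tree of depth at most $2e^4$.}

\begin{lem}
\label{lem:anchor}
For all $n,w\ge1$, we have $f_A(n,w)\le n^3(2w)^{77w}$.
\begin{proof}
The bound increases with $n$, so it is enough to treat $n'=n$. For a map $\phi$ from the set of positions to a finite set $A$, define the sets of labels
\[
\cQ(\phi)=\{g\circ\phi:\ g\in\{0,1\}^A\},\qquad
\cB(\phi)=\{g\circ\phi:\ g\in\{0,1\}^A,\ |g|\le3w\},
\]
where $|g|$ is the Hamming weight. Then $|\cB(\phi)|\le(|A|+1)^{3w}$.

\emph{Step 1: two local facts.} Let $f$ have degree at most $w$, and put $F(g)=f(g\circ\phi)$ and $s=32w^4$. The function $F$ has degree at most $w$ on $\{0,1\}^A$.
\begin{enumerate}
\item[(a)] If $f$ is zero on $\cB(\phi)$, then it is zero on $\cQ(\phi)$.
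\item[(b)] If $f$ is ternary on $\cB(\phi)$ and $F(g)\ne0$, there is a set $A'\subseteq A$ with $|A'|\le s$ such that $F(g')\ne0$ for every $g'$ that agrees with $g$ on $A'$.
\end{enumerate}
A nonzero multilinear polynomial of degree at most $e$ is nonzero at the indicator vector of a minimal monomial, which has weight at most $e$. Applied to $F$, this gives (a). Applied to the multilinear form of $F^3-F$, it shows in case (b) that $F$ is ternary on all of $\{0,1\}^A$. Then $F^2$ is a Boolean function of degree at most $2w$, and it has a decision tree of depth at most $2(2w)^4=s$. Take $A'$ to be the set of variables read on input $g$.

\emph{Step 2: the sets.} Choose a prime $p$ with $s^2/2<p\le s^2$, and the least $m\ge1$ with $p^m\ge n$. Identify the $n$ positions with distinct points of $\F_p^m$. There are $p^m\le pn$ linear forms $\ell:\F_p^m\to\F_p$, and we set
\[
H=\bigcup_\ell\cB(\ell).
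\]

A label $\bb$ is now a Boolean function of a point $u\in\F_p^m$. It can be evaluated by a machine with three states, \emph{matching}, \emph{failed} and \emph{accepted}, that reads one coordinate of $u$ at a time. The machine starts in the state matching, and compares $u$, coordinate by coordinate, with each point at which $\bb$ equals one. At the end of a comparison it moves permanently to accepted if all coordinates matched, and otherwise returns to matching. It makes $J\le nm\le n^2$ steps, and the index of the coordinate read in a step does not depend on $u$.

Let $\xi_i$ be the coordinate function read in step $i$, and let $\mu_i(u)$ be the state after that step. Then $\mu_0$ is constant, $\mu_i$ is a function of $(\xi_i,\mu_{i-1})$, and $\bb$ is a function of $\mu_J$. Define
\[
Z(\bb)=H\cup\{\bb\}\cup\bigcup_{i=1}^J\bigcup_\ell\cB(\ell,\xi_i,\mu_{i-1}),
\]
where $(\ell,\xi_i,\mu_{i-1})$ is regarded as one map into a set of size $3p^2$. Since $2p\le2^{11}w^8\le(2w)^{11}$,
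\[
|Z(\bb)|\le1+(n^2+1)\,pn\,(3p^2+1)^{3w}\le n^3(2p)^{6w+1}\le n^3(2w)^{77w}.
\]

\emph{Step 3: $H$ anchors $Z(\bb)$.} Let $f$ have degree at most $w$, be ternary on $Z(\bb)$, and be zero on $H$. We show by induction on $i$ that
\begin{equation}
\label{eq:induction}
f=0\ \text{ on }\ \cQ(\ell,\mu_i)\ \text{ for every linear form }\ell .
\end{equation}
For $i=0$ this is (a). Assume it for $i-1$, fix $\ell$, and let $\phi=(\ell,\xi_i,\mu_{i-1})$. Suppose that $f(g\circ\phi)\ne0$ for some $g$, and take $A'$ from (b). For $\lambda\in\F_p$, consider the map
\[
\pi_\lambda(y,y',\sigma)=(y+\lambda y',\sigma).
\]
Two distinct elements of $A'$ have the same image for at most one value of $\lambda$. Since $p>\binom s2$, some $\pi_\lambda$ is injective on $A'$. There is then a Boolean function $\tilde g$ such that $\tilde g\circ\pi_\lambda$ agrees with $g$ on $A'$. By (b), $f$ is nonzero at the label
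\[
\tilde g\circ\pi_\lambda\circ\phi=\tilde g\circ(\ell+\lambda\xi_i,\ \mu_{i-1}).
\]
But $\ell+\lambda\xi_i$ is a linear form, so this contradicts the induction hypothesis. Hence $f=0$ on $\cQ(\ell,\xi_i,\mu_{i-1})$. This set contains $\cQ(\ell,\mu_i)$, which proves (\ref{eq:induction}).

The argument has shown that $f$ vanishes on every set $\cB(\ell,\xi_i,\mu_{i-1})$. Also $\bb\in\cQ(\ell,\mu_J)$, so $f(\bb)=0$. Thus $f$ vanishes on $Z(\bb)$.
\end{proof}
\end{lem}

Combining this lemma with Theorems~\ref{thm:sbm}, \ref{thm:generic} and \ref{thm:converse} gives the following explicit bounds.

\noindent\textbf{\emph{Measurements in $r$ Rounds.}} The upper bound in (\ref{eq:main}) is Theorem~\ref{thm:sbm}, where for $r>\log n$ we use only $\lfloor\log n\rfloor$ rounds. For the lower bound, take
\[
\nu=\min(n,k^{1/14}),\qquad q=\big\lfloor(\nu/d)^{1/r}\big\rfloor,\qquad
w=\Big\lfloor\frac{\log k}{308\log\log k}\Big\rfloor ,
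\]
with $k$ so large that $w\ge1$. If $q\ge2$, then $r\le dq^r\le\nu$, and Lemma~\ref{lem:anchor} gives
\[
r\,f_A(dq^r,w)^2\le\nu^7(2w)^{154w}\le k^{1/2}(\log k)^{154w}\le k .
\]
Theorem~\ref{thm:converse} and $q\ge\frac12(\nu/d)^{1/r}$ now give
\begin{equation}
\label{eq:explicit}
M_r(n,k)\ \ge\ \frac13\Big(\frac14\,(\nu/d)^{1/r}\Big)^{w+1}.
\end{equation}
If $q\le1$, the right side is less than one and (\ref{eq:explicit}) is trivial. When $\log^2k\le n\le k^\alpha$ and $k$ is large, we have $\nu/d\ge n^{1/(15\alpha)}$ and $3\cdot4^{w+1}\le k$. This proves (\ref{eq:main}) with $c=1/(4620\,\alpha)$.

\noindent\textbf{\emph{Rounds for a Polynomial Budget.}} In the same range, (\ref{eq:main}) shows that recovery from $\poly(k\log N)$ summaries requires
\[
r=\Omega(\log n/\log\log k),
\]
and that $r=\lfloor\log n\rfloor$ suffices. Both statements also hold for cancellation-free signals, since this class contains the hard signals and is covered by Theorem~\ref{thm:sbm}.

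\noindent\textbf{\emph{Distinguishable versus Generic Values.}} Let $n=k^{\Theta(1)}$. By Theorem~\ref{thm:generic} with $h=2$, rationally independent signals are recovered from $O(n+k^2\log\log k)$ summaries in $\log\log k+O(1)$ rounds. Distinguishable signals need $\Omega(\log k/\log\log k)$ rounds for any polynomial number of summaries. The difference is already visible with three rounds. Taking $h=\lceil\sqrt d\,\rceil$, the first class needs at most $k^{\sqrt{\log k}+O(1)}$ summaries, while the second needs $k^{\Omega(\log k/\log\log k)}$.

We have not closed the factor $\log\log k$ between the two exponents in (\ref{eq:main}). It comes entirely from Lemma~\ref{lem:anchor}, and a bound $f_A(n,w)\le\poly(n)\,2^{O(w)}$ would remove it. We do not know whether such a bound holds. The constants have not been optimized, and the results are asymptotic.

\end{document}
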